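# A short proof of regularity for a constrained portfolio problem in the decumulation phase of a pension plan

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the income drawdown problem of [Di Giacinto, Federico, Gozzi & Vigna, 2010]. A retiree invests without short-selling in a Black and Scholes market with positive risk premium, pays a quadratic running and terminal loss, and must keep the final fund above a safety level. Those authors showed that, between the safety level and the target, the value function is of class $C^{1,3}$ and is the unique classical solution of the Hamilton-Jacobi-Bellman equation. They also showed that an associated semilinear dual equation has a unique bounded classical solution.

We give a short proof of both results, for every nonnegative weight of the running loss. The dual solution is the fixed point of a contraction on the whole time interval. Its qualitative properties follow from one pathwise estimate for a scalar ordinary differential equation, and Itô's formula then identifies the value function and an optimal feedback strategy. The only result imported from the theory of partial differential equations is the solvability of a linear Cauchy problem.

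**J.E.L. classification:** C61, G11, G23.

**A.M.S. classification:** 91G10, 93E20, 35K58.

**Keywords:** pension fund, income drawdown, state constraint, Hamilton-Jacobi-Bellman equation, duality, contraction mapping.

## 1 Introduction

A member of a defined contribution pension scheme can often postpone buying an annuity, living off the fund and investing the balance in the meantime. [Gerrard, Haberman & Vigna, 2004] study this investment choice under a quadratic loss, with fixed withdrawals and a fixed annuitization date. [Di Giacinto, Federico, Gozzi & Vigna, 2010], hereafter [DFGV], forbid short-selling and add a floor on the final fund; see also [Di Giacinto, Federico, Gozzi & Vigna, 2014]. The resulting Hamilton-Jacobi-Bellman (HJB) equation is fully nonlinear and degenerate. A dual change of variables makes it linear if there is no running loss, and semilinear otherwise.

The central results of [DFGV] are their Theorem 4.19 and Corollary 4.20. The first solves the dual equation. The second says that the value function is the unique classical solution of the HJB equation and is of class $C^{1,3}$ in the interior. In this paper we reprove both under the original assumptions: constant market coefficients, positive risk premium, quadratic loss, and any running weight $\kappa\ge0$. They appear below as Theorems 3.4 and 4.4, and the latter also contains the uniqueness of viscosity solutions ([DFGV], Proposition 4.13). As in the original proof, uniqueness for the dual equation is among bounded functions. Remark 3.5 shows that some such restriction is necessary.

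The original argument has two parts. On the primal side it uses continuity of the value function, the dynamic programming principle and a viscosity characterization. On the dual side it uses a comparison principle, barriers, Perron's method, regularity theory for nonlinear parabolic equations and a concavity maximum principle. The closest later work we know is [Federico, Gassiat & Gozzi, 2015], which treats wealth-dependent running utilities under an unboundedness assumption that does not hold here. It introduces a dual control problem, proves that its value function is a viscosity solution, and then upgrades the regularity.

Without a running term the dual equation is linear; see [Bian, Miao & Zheng, 2011] and, for an exit-time problem, [Bai & Miao, 2026]. For other models, [Huang, Ignat, Pirvu & Vafadar, 2026] solve a dual equation by regularization, short-time contraction, continuation and compactness, and [Ren, Wang, Wong & Yam, 2026] treat a time-homogeneous problem with guarantees.

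Our proof uses none of the tools just listed for [DFGV]. It runs as follows.

(a) We freeze the unknown in the drift of the dual equation. If the frozen function is nondecreasing, the characteristics, divided by the state price density, never move apart and approach each other at a bounded rate (Lemma 3.1).

(b) This makes the solution map of the frozen equation a contraction. It also bounds the gradient of the fixed point from both sides, which gives all the required properties of the dual solution.

(c) A Legendre transform produces a smooth solution of the HJB equation. One application of Itô's formula to the duality gap shows that it is the value function.

(d) Small affine perturbations of this solution serve as test functions, which gives uniqueness.

The individual devices are known. The dual equation is that of [DFGV]. The dual process, and the computation with its product with wealth, follow [Federico, Gassiat & Gozzi, 2015]; see also [Bouchard & Pham, 2004]. Our fixed point is a decoupling field in the sense of [Ma, Protter & Yong, 1994]. Iterating on such a field is the Markovian iteration of [Bender & Zhang, 2008], and a forward-backward fixed point for Burgers' equation appears in [Cruzeiro & Shamarova, 2010]. That monotonicity keeps the field Lipschitz in equations of Burgers type is exploited in [Carmona, Delarue, Espinosa & Touzi, 2013]. The exponential weight in our norm is Bielecki's. Our contribution is the observation that the single estimate in (a) is enough for the whole theorem.

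Section 2 sets out the model and the two boundary value problems. Section 3 carries out (a) and (b), and Section 4 carries out (c) and (d). Section 5 closes with some comments.

## 2 The model

Here we state the control problem and its equations, and fix notation.

### 2.1 The optimization problem

Fix $T,\sigma,\beta>0$, $\kappa\ge0$, $r,\rho\in\mathbb R$ and $S<F$. These are the annuitization date, the volatility, the Sharpe ratio, the weight of the running loss, the interest and discount rates, the safety level and the target. Let $B$ be a standard Brownian motion and let $\mathbb F^t$ be the augmented filtration of its increments after time $t$.

We use the formulation of [DFGV], Subsection 4.3. The state $Z$ is the final fund that riskless investment from the current date would yield. If $\pi$ is the amount held in the risky asset, then

$$dZ_s=\sigma e^{r(T-s)}\pi_s\,(\beta\,ds+dB_s),\qquad Z_t=z\in[S,F].\tag{1}$$

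A strategy $\pi\ge0$ is *admissible* for $(t,z)$ if it is $\mathbb F^t$-progressively measurable, belongs to $L^2(\Omega\times[t,T])$, and keeps $Z$ in $[S,F]$. With $\eta(s):=e^{-\rho s-2r(T-s)}$, the cost and the value function are

$$J(t,z;\pi):=\mathbb E\left[\int_t^T\kappa\eta(s)(F-Z_s)^2ds+\eta(T)(F-Z_T)^2\right],\qquad H(t,z):=\inf_{\pi\text{ admissible}}J(t,z;\pi).$$

### 2.2 The HJB equation and the dual equation

Let $\mathcal H(p,P):=\inf_{\vartheta\ge0}\{\frac12P\vartheta^2+\beta p\vartheta\}$. We use only two facts about $\mathcal H$: it is nondecreasing in $P$, and

$$\mathcal H(p,P)=-\frac{\beta^2(p\wedge0)^2}{2P}\qquad\text{for }P>0.$$

The HJB equation is

$$\mathcal N[h]:=h_t+\kappa\eta(t)(F-z)^2+\mathcal H(h_z,h_{zz})=0\qquad\text{on }[0,T)\times(S,F),\tag{2}$$

with the conditions

$$\begin{cases}h_z(t,F)=0,&t\in[0,T),\\ h(t,S)=\big(\eta(T)+\int_t^T\kappa\eta(s)\,ds\big)(F-S)^2,&t\in[0,T),\\ h(T,z)=\eta(T)(F-z)^2,&z\in[S,F].\end{cases}\tag{3}$$

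Derivatives at boundary points are one-sided.

**Definition 2.1.** *Let $h\in C([0,T]\times[S,F])$ satisfy (3).*

- *It is a classical solution of (2)-(3) if it belongs to $C^{0,1}([0,T)\times(S,F])\cap C^{1,2}([0,T)\times(S,F))$ and satisfies (2) pointwise.*
- *It is a viscosity solution of (2)-(3) if, for every $\varphi\in C^{1,2}([0,T)\times(S,F))$, we have $\mathcal N[\varphi]\ge0$ at the local maxima and $\mathcal N[\varphi]\le0$ at the local minima of $h-\varphi$ in $[0,T)\times(S,F)$.*

A classical solution is a viscosity solution. Indeed, at a local maximum of $h-\varphi$ we have $h_t\le\varphi_t$, $h_z=\varphi_z$ and $h_{zz}\le\varphi_{zz}$, so $\mathcal N[\varphi]\ge\mathcal N[h]=0$. Minima are treated symmetrically.

The dual problem, formally satisfied by the inverse $g(t,\cdot)$ of $-H_z(t,\cdot)$, is

$$\begin{cases}g_t-2\kappa\eta(t)(F-g)g_y+\beta^2yg_y+\frac{\beta^2}2y^2g_{yy}=0\quad\text{on }[0,T)\times(0,\infty),\\[2pt] g(t,0)=F,\qquad g(T,y)=\Big(F-\dfrac{y}{2\eta(T)}\Big)\vee S.\end{cases}\tag{4}$$

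**Definition 2.2.** *A classical solution of (4) is a function in $C([0,T]\times[0,\infty))\cap C^{1,2}([0,T)\times(0,\infty))$ that satisfies (4) pointwise.*

This is the class in the statement and proof of Theorem 4.19 of [DFGV]. (Their Definition 4.17 prints $[0,\infty)$ in the second space too.)

### 2.3 Notation and a linear result

Set

$$L:=F-S,\qquad a(t):=2\kappa\eta(t),\qquad b:=2\eta(T),\qquad \phi(y):=\frac yb\wedge L,$$

$$A:=\max_{[0,T]}a,\qquad M:=\frac{e^{\beta^2T}}b,\qquad c:=e^{-AMT},\qquad \ell:=\frac{bL}c.$$

In terms of $u=F-g$, problem (4) becomes

$$u_t+(\beta^2y-au)u_y+\frac{\beta^2}2y^2u_{yy}=0,\qquad u(t,0)=0,\qquad u(T,y)=\phi(y).\tag{5}$$

For an initial time $t$, the state price density is $D_s:=\exp\big(-\beta(B_s-B_t)-\frac{\beta^2}2(s-t)\big)$. It satisfies

$$\mathbb E[D_T]=1,\qquad \mathbb E[D_T^2]=\mathbb E[D_T^{-1}]=e^{\beta^2(T-t)}\le bM.\tag{6}$$

By Doob's inequality, $\sup_{[t,T]}D$ is integrable. Localization and dominated convergence therefore give the following.

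$(*)$ *If $N$ is continuous on $[t,T]$, is a local martingale on $[t,T)$, and satisfies $|N|\le C(1+\sup D)$ for a constant $C$, then $\mathbb E[N_T]=\mathbb E[N_t]$.*

We quote one result on parabolic equations. It is [Friedman, 1964], Chapter 1, Theorem 12, with time reversed. Boundedness comes from the Gaussian estimate for the fundamental solution in the same chapter.

**Proposition 2.3.** *Let $m:[0,T]\times\mathbb R\to\mathbb R$ be bounded, continuous, and Lipschitz in the space variable uniformly in time. Let $f_T:\mathbb R\to\mathbb R$ be bounded and continuous. Then there is a bounded $f\in C([0,T]\times\mathbb R)\cap C^{1,2}([0,T)\times\mathbb R)$ such that*

$$f_t+mf_\xi+\frac{\beta^2}2f_{\xi\xi}=0,\qquad f(T,\cdot)=f_T.$$

## 3 The dual problem

In this section we solve (5). Subsection 3.1 studies the equation with frozen drift, and Subsection 3.2 the fixed point.

### 3.1 Freezing the drift

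Let $\mathcal K$ be the set of continuous functions $w:[0,T]\times[0,\infty)\to\mathbb R$ such that

$$w(t,0)=0,\qquad 0\le w(t,y')-w(t,y)\le M(y'-y)\quad\text{for }0\le y\le y'.$$

We give it the distance induced by

$$\|w\|:=\sup_{t\in[0,T],\,y>0}e^{-\lambda(T-t)}\frac{|w(t,y)|}y,\qquad\lambda:=AM+1.$$

The conditions defining $\mathcal K$ are preserved under locally uniform limits, so $\mathcal K$ is a nonempty complete metric space.

Fix $w\in\mathcal K$, extended by zero to $y<0$, and fix $(t,y)\in[0,T]\times[0,\infty)$. For each Brownian path, consider the ordinary differential equation

$$\dot R_s=-a(s)\,\frac{w(s,D_sR_s)}{D_s},\qquad R_t=y.\tag{7}$$

The right side is continuous, and Lipschitz in $R$ with constant $AM$. Hence there is a unique solution $R^y$ on $[t,T]$, and Picard iteration shows that it is adapted. The process $Y^y:=DR^y$ satisfies

$$dY_s=-a(s)w(s,Y_s)\,ds-\beta Y_s\,dB_s,\qquad Y_t=y.\tag{8}$$

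**Lemma 3.1.** *For $0\le y\le y'$ and $s\in[t,T]$,*

$$c\,(y'-y)D_s\le Y^{y'}_s-Y^y_s\le(y'-y)D_s.\tag{9}$$

*In particular $cyD_s\le Y_s^y\le yD_s$.*

**Proof.** The difference quotients of $w(s,\cdot)$ lie in $[0,M]$. So $\Delta:=R^{y'}-R^y$ solves $\dot\Delta=-q\Delta$ for a measurable $q$ with $0\le q\le AM$, and this gives (9). The last claim follows because $Y^0\equiv0$. □

Now define

$$(\Gamma w)(t,y):=\mathbb E\big[D_T\,\phi(Y^y_T)\big].$$

**Lemma 3.2.**

*(1) For $w\in\mathcal K$, the function $f=\Gamma w$ belongs to $\mathcal K\cap C^{1,2}([0,T)\times(0,\infty))$, takes values in $[0,L]$, and solves*

$$f_t+(\beta^2y-aw)f_y+\frac{\beta^2}2y^2f_{yy}=0,\qquad f(T,\cdot)=\phi.\tag{10}$$

*(2) The map $\Gamma$ is a contraction of $\mathcal K$.*

**Proof.** **(1)** The function $\phi$ is nondecreasing and $1/b$-Lipschitz, with $\phi(0)=0$ and $\phi\le L$. By (9) and (6) we get $\Gamma w(t,0)=0$, $\Gamma w\le L$, and

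$$0\le\Gamma w(t,y')-\Gamma w(t,y)\le\frac{y'-y}b\,\mathbb E[D_T^2]\le M(y'-y).$$

In the variable $\xi=\log y$, problem (10) is that of Proposition 2.3 with

$$m(t,\xi)=\frac{\beta^2}2-a(t)e^{-\xi}w(t,e^\xi),\qquad f_T(\xi)=\phi(e^\xi).$$

The function $e^{-\xi}w(t,e^\xi)$ takes values in $[0,M]$. It is locally Lipschitz in $\xi$, and its derivative $w_y-w/y$ lies in $[-M,M]$ almost everywhere. So the proposition applies, and (10) has a bounded solution $\tilde f\in C([0,T]\times(0,\infty))\cap C^{1,2}([0,T)\times(0,\infty))$.

Let $y>0$, so that $Y=Y^y$ stays positive. By Itô's formula and (8), the drift of $D_s\tilde f(s,Y_s)$ is

$$D_s\Big(\tilde f_t-aw\tilde f_y+\frac{\beta^2}2Y_s^2\tilde f_{yy}+\beta^2Y_s\tilde f_y\Big)=0.$$

By $(*)$, $\tilde f(t,y)=\Gamma w(t,y)$. Finally, $0\le\Gamma w\le My$ gives continuity at $y=0$.

**(2)** Let $R,\tilde R$ solve (7) for $w,\tilde w\in\mathcal K$, from the same $(t,y)$ with $y>0$. Their difference $\Delta=R-\tilde R$ satisfies $\Delta_t=0$ and

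$$\dot\Delta_s=-q_s\Delta_s-a(s)\frac{(w-\tilde w)(s,D_s\tilde R_s)}{D_s},\qquad q\ge0.$$

Since $0<\tilde R\le y$, the last term is at most $Aye^{\lambda(T-s)}\|w-\tilde w\|$ in absolute value. Hence $|\Delta_T|\le\frac A\lambda\,ye^{\lambda(T-t)}\|w-\tilde w\|$, and

$$|\Gamma w-\Gamma\tilde w|(t,y)\le\frac1b\,\mathbb E\big[D_T^2|\Delta_T|\big]\le\frac{AM}\lambda\,ye^{\lambda(T-t)}\|w-\tilde w\|.$$

As $AM<\lambda$, the claim follows. □

### 3.2 Existence, uniqueness and qualitative properties

From now on, $u$ is the fixed point of $\Gamma$ and $Y^y$ solves (8) with $w=u$. By Lemma 3.2, $u$ is a classical solution of (5) with values in $[0,L]$.

**Proposition 3.3.** *For $t\in[0,T)$ and $y>0$,*

$$0<u_y(t,y)\le M\min\Big\{1,\frac{\ell^3}{y^3}\Big\},\qquad 0<L-u(t,y)\le\frac{M\ell^3}{2y^2}.\tag{11}$$

*In particular $yu_y\le M\ell$ and $y^2u_y\le M\ell^2$.*

**Proof.** Let $y'>y$. The function $\phi$ has slope $1/b$ on $[0,bL]$ and is constant afterwards. By Lemma 3.1, the nonnegative increment $\phi(Y_T^{y'})-\phi(Y_T^y)$

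- is always at most $(y'-y)D_T/b$;
- is at least $c(y'-y)D_T/b$ when $y'D_T\le bL$;
- vanishes when $yD_T\ge\ell$.

Multiply by $D_T/(y'-y)$, take expectations and let $y'\downarrow y$. This gives

$$\frac cb\,\mathbb E\big[D_T^2\mathbf 1_{\{yD_T<bL\}}\big]\le u_y(t,y)\le\frac1b\,\mathbb E\big[D_T^2\mathbf 1_{\{yD_T<\ell\}}\big].$$

The left side is positive, because $D_T$ is a nondegenerate lognormal variable. The indicator on the right is at most $\min\{1,(\ell/(yD_T))^3\}$, so (6) gives the first part of (11).

Since $Y_T^y\ge cyD_T$, dominated convergence gives $u(t,y)\to L$ as $y\to\infty$. Thus $L-u(t,y)=\int_y^\infty u_y(t,\zeta)\,d\zeta$, and the second part follows from the first. □

**Theorem 3.4.** *Problem (4) has exactly one bounded classical solution, namely $g=F-u$. It has the following properties.*

*(1) $S<g<F$ and $g_y<0$ on $[0,T)\times(0,\infty)$.*

*(2) As $y\to\infty$, we have $g(t,y)\to S$ and $y^2g_y(t,y)\to0$, uniformly in $t\in[0,T)$.*

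*(3) For each $t\in[0,T)$, the inverse function $[g(t,\cdot)]^{-1}$ is integrable on $(S,F]$.*

**Proof.** Existence has been shown, and (1) and (2) follow from (11) and $u(t,0)=0$. For (3), computing the same area in two ways gives

$$\int_S^F[g(t,\cdot)]^{-1}(z)\,dz=\int_0^\infty(L-u(t,y))\,dy,$$

which is finite by (11).

For uniqueness, let $\tilde u$ be another bounded classical solution of (5). Let $\delta$ be either $\tilde u-u$ or $u-\tilde u$. Then $\delta$ vanishes for $y=0$ and for $t=T$, and

$$\delta_t+(\beta^2y-a\tilde u)\delta_y+\frac{\beta^2}2y^2\delta_{yy}=au_y\delta.\tag{12}$$

Take $K>\beta^2+A\sup|\tilde u|$ and $\varepsilon>0$, and set $\chi:=\varepsilon e^{K(T-t)}(1+y)$. Suppose that $\delta-\chi$ is positive somewhere. As $\delta$ is bounded, $\delta-\chi$ then attains a positive maximum, necessarily at a point with $t<T$ and $y>0$. At that point

$$\delta>0,\qquad \delta_t\le-K\chi,\qquad \delta_y=\frac\chi{1+y},\qquad \delta_{yy}\le0.$$

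So the left side of (12) is negative and the right side is nonnegative, a contradiction. Hence $\delta\le\chi$. Letting $\varepsilon\downarrow0$, for both choices of $\delta$, gives $\tilde u=u$. □

**Remark 3.5.** *The word "bounded" is absent from the statement of Theorem 4.19 in [DFGV], but uniqueness is proved there in that class. It cannot simply be dropped. Let $\kappa=0$ and consider the following temperature, of the kind found in [Rosenbloom & Widder, 1958]:*

$$\theta(\tau,\xi):=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}e^{s\tau+\xi\sqrt s-s^{2/3}}ds.$$

*For $\operatorname{Re}s\ge1$ we have $\operatorname{Re}s^{2/3}\ge\frac12|s|^{2/3}$ and $\operatorname{Re}\sqrt s\ge1$. So $\theta$ is real and smooth, solves $\theta_\tau=\theta_{\xi\xi}$, and satisfies $|\theta|\le Ce^{\tau+\xi}$ for $\xi\le0$. Moving the contour to the right shows that $\theta(0,\cdot)=0$. On the other hand, $\theta(\cdot,0)$ is the one-sided stable density of index $2/3$, which is positive for $\tau>0$. With $\tau=\frac{\beta^2}2(T-t)$, the function $g+\theta(\tau,\log y+\tau)$ is therefore a second classical solution of (4).*

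## 4 The HJB equation

We now return to (2)-(3). Subsection 4.1 builds a classical solution, Subsection 4.2 identifies it with $H$, and Subsection 4.3 proves uniqueness.

### 4.1 A classical solution

Set

$$v(t,y):=\int_0^yu(t,\zeta)\,d\zeta,\qquad j:=\frac a2u^2-\frac{\beta^2}2y^2u_y.$$

Equation (5) reads $u_t=j_y$. By (11), $j$ is bounded, tends to $0$ as $y\downarrow0$, and tends to $aL^2/2$ as $y\to\infty$. Integrate $u_t=j_y$ over $[t,t']\times[\varepsilon,y]$, then let $\varepsilon\downarrow0$ and $t'\uparrow T$. This gives

$$v(T,y)-v(t,y)=\int_t^Tj(s,y)\,ds.\tag{13}$$

In particular $v\in C^{1,2}([0,T)\times(0,\infty))$ and $v_t=j$.

For $(t,x)\in[0,T]\times[0,L]$, define

$$V(t,x):=\sup_{y>0}\{xy-v(t,y)\}=\int_0^\infty(x-u(t,y))^+dy,\qquad h(t,z):=V(t,F-z).\tag{14}$$

The two expressions for $V$ agree because $u(t,\cdot)$ is nondecreasing. For $t<T$, Proposition 3.3 shows that $u(t,\cdot)$ is an increasing bijection from $[0,\infty)$ onto $[0,L)$. We denote its inverse by $I(t,\cdot)$.

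**Proposition 4.1.** *The function $h$ is a classical solution of (2)-(3) and belongs to $C^{1,3}([0,T)\times(S,F))$. For $(t,z)\in[0,T)\times(S,F)$ and $y=I(t,F-z)$,*

$$h_z(t,z)=-y,\qquad h_{zz}(t,z)=\frac1{u_y(t,y)}.\tag{15}$$

**Proof.** *Step 1: continuity and Dirichlet conditions.* By (11), the integrand in (14) is at most $\min\{L,M\ell^3/(2y^2)\}$. This bound extends to $t=T$ by continuity. Hence $V$ is continuous on the closed rectangle. Direct integration gives $V(T,x)=bx^2/2$. Letting $y\to\infty$ in (13), we get

$$V(t,L)-V(T,L)=\lim_{y\to\infty}\big(v(T,y)-v(t,y)\big)=\frac{L^2}2\int_t^Ta(s)\,ds.$$

These are the last two conditions in (3).

*Step 2: derivatives.* By the implicit function theorem, $I$ is $C^1$ on $[0,T)\times(0,L)$. It is also continuous at $x=0$, where it vanishes, since for $y>0$ the inequality $I(t,x)<y$ is equivalent to the open condition $x<u(t,y)$. For $t<T$ and $x<L$, formula (14) gives

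$$V(t,x)=\int_0^xI(t,\zeta)\,d\zeta=xI(t,x)-v(t,I(t,x)).$$

The first expression shows that $V_x=I$ on $[0,T)\times[0,L)$. So $h\in C^{0,1}([0,T)\times(S,F])$ and $h_z(t,F)=0$. For $0<x<L$, evaluating $u_y$, $u_{yy}$ and $j$ at $(t,I(t,x))$, we find

$$V_{xx}=\frac1{u_y},\qquad V_{xxx}=-\frac{u_{yy}}{u_y^3},\qquad V_t=-j=-\frac a2x^2+\frac{\beta^2}2I^2u_y.$$

The last identity comes from the second expression for $V$ and $v_y(t,I)=x$. All these functions are continuous, so $h\in C^{1,3}$ and (15) holds. Since $\mathcal H(h_z,h_{zz})=-\frac{\beta^2}2I^2u_y$ and $a/2=\kappa\eta$, the formula for $V_t$ is equation (2). □

### 4.2 Verification and the optimal feedback strategy

Given a strategy $\pi$, put $X:=F-Z$ and $\vartheta_s:=\sigma e^{r(T-s)}\pi_s$. Then

$$dX_s=-\vartheta_s(\beta\,ds+dB_s),\qquad J(t,z;\pi)=\mathbb E\left[\int_t^T\frac a2X_s^2\,ds+\frac b2X_T^2\right].\tag{16}$$

Since $v(T,y)=\int_0^y\phi=\max_{0\le x\le L}\{xy-\frac b2x^2\}$, the function

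$$Q(x,y):=\frac b2x^2-xy+v(T,y)$$

is nonnegative on $[0,L]\times[0,\infty)$ and vanishes when $x=\phi(y)$.

**Lemma 4.2** (Duality gap)**.** *Let $(t,z)\in[0,T)\times[S,F]$ and $x=F-z$. For every admissible $\pi$ and every $y>0$, with $Y=Y^y$,*

$$J(t,z;\pi)=xy-v(t,y)+\mathbb E\left[\int_t^T\frac a2\big(X_s-u(s,Y_s)\big)^2ds+Q(X_T,Y_T)\right].\tag{17}$$

**Proof.** Write $U_s:=u(s,Y_s)$. By (8) and (16), the drift of $XY$ is $-aUX-\beta\vartheta Y+\beta\vartheta Y=-aUX$. Since $v_t=j$, the drift of $v(s,Y_s)$ is

$$j-aU^2+\frac{\beta^2}2Y^2u_y=-\frac a2U^2.$$

Therefore

$$N_s:=X_sY_s-v(s,Y_s)+\int_t^s\frac{a(\tau)}2\big(X_\tau^2-(X_\tau-U_\tau)^2\big)\,d\tau$$

is a local martingale on $[t,T)$. We have $0\le X,U\le L$ and $0\le v(s,Y_s)\le LY_s\le LyD_s$, so $(*)$ applies. It gives $\mathbb E[N_T]=xy-v(t,y)$, which rearranges to (17). □

**Proposition 4.3** (Verification)**.** *We have $H=h$ on $[0,T]\times[S,F]$. For $(t,z)\in[0,T)\times(S,F)$ there is a bounded optimal strategy $\pi^*$, whose state $Z^*$ stays in $(S,F)$ before $T$ and satisfies*

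$$\pi_s^*=-\frac\beta\sigma\,e^{-r(T-s)}\,\frac{H_z(s,Z_s^*)}{H_{zz}(s,Z_s^*)},\qquad s\in[t,T).\tag{18}$$

**Proof.** The case $t=T$ is immediate, so let $t<T$. The expectation in (17) is nonnegative, and taking the supremum over $y$ gives $H\ge h$. If $z\in\{S,F\}$, the null strategy is admissible and costs exactly $h(t,z)$.

Let $z\in(S,F)$. Take $y=I(t,F-z)$, $Y=Y^y$ and $X_s^*:=u(s,Y_s)$. By Itô's formula and (5),

$$dX_s^*=-\vartheta_s^*(\beta\,ds+dB_s),\qquad\vartheta_s^*:=\beta Y_su_y(s,Y_s),\qquad s<T.$$

By Proposition 3.3, $0<\vartheta^*\le\beta M\ell$, and $X^*$ stays in $(0,L)$ before $T$. Also $X_t^*=F-z$, and $X^*$ is continuous up to $T$ with $X_T^*=\phi(Y_T)$. So $\pi_s^*:=\sigma^{-1}e^{-r(T-s)}\vartheta_s^*$ is bounded and admissible, with state $Z^*=F-X^*$.

For this strategy the expectation in (17) vanishes. Hence $J(t,z;\pi^*)=(F-z)y-v(t,y)=h(t,z)$, and $H=h$. Formula (18) follows from (15). □

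### 4.3 Uniqueness and regularity

**Theorem 4.4.** *The value function $H$ belongs to $C^{1,3}([0,T)\times(S,F))$. It is the unique classical solution, and the unique viscosity solution, of (2)-(3). For every $t\in[0,T)$,*

$$H>0,\quad H_z<0,\quad H_{zz}>0\quad\text{on }\{t\}\times(S,F),$$

$$H(t,F)=H_z(t,F)=0,\qquad\lim_{z\downarrow S}H_z(t,z)=-\infty.$$

*It is related to the function $g$ of Theorem 3.4 by $H_z(t,g(t,y))=-y$ for $t<T$ and $y\ge0$.*

**Proof.** By Propositions 4.1 and 4.3, $H=h$ is a classical solution of class $C^{1,3}$, and hence a viscosity solution. The listed properties follow from (14), (15), and the fact that $I(t,\cdot)$ increases from $0$ to $\infty$. It remains to show that every viscosity solution $k$ of (2)-(3) equals $h$.

Let $|q|\le1$ and $(t,z)\in[0,T)\times(S,F)$, and put $y=I(t,F-z)$. By (15) and Proposition 3.3,

$$\big|\mathcal H(h_z+q,h_{zz})-\mathcal H(h_z,h_{zz})\big|=\frac{\beta^2}2\big|((y-q)^+)^2-y^2\big|\,u_y\le\frac{\beta^2}2(2y+1)\,u_y\,|q|\le C|q|,$$

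where $C:=\frac{\beta^2}2M(2\ell+1)$. For $\varepsilon\in(0,1]$, set

$$\varphi^\pm:=h\pm\varepsilon\big((C+1)(T-t)+z-S\big).$$

The estimate above gives $\mathcal N[\varphi^+]\le-\varepsilon$ and $\mathcal N[\varphi^-]\ge\varepsilon$ on $[0,T)\times(S,F)$.

Suppose that the maximum of $k-\varphi^+$ over $[0,T]\times[S,F]$ is positive. There are three places where it could be attained.

- On $\{t=T\}\cup\{z=S\}$ we have $k=h\le\varphi^+$, so it is not attained there.
- On $\{t<T,\ z=F\}$ the left derivative of $k-\varphi^+$ in $z$ is $-\varepsilon$. Larger values lie just to the left, so it is not attained there.
- At a maximum point in $[0,T)\times(S,F)$, Definition 2.1 would give $\mathcal N[\varphi^+]\ge0$, which is false.

Hence $k\le\varphi^+$. The same argument, applied to a negative minimum of $k-\varphi^-$, gives $k\ge\varphi^-$. Letting $\varepsilon\downarrow0$, we obtain $k=h$. □

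## 5 Conclusions and further research

Theorem 3.4 recovers Theorem 4.19 of [DFGV], with the properties numbered there (47), (48)-(ii), (52) and (53). Theorem 4.4 recovers their Corollary 4.20, with properties (41)-(44), and their Proposition 4.13. Proposition 4.3 also gives an optimal feedback strategy for every $\kappa\ge0$, which that paper constructs for $\kappa=0$.

Two features account for the shortness of the argument. First, the nonlinear drift in (8) is nonincreasing in the state, so the Lipschitz constant $M$ of the linear case is valid for every $\kappa$. The same flow estimate gives the strict sign and the decay of $g_y$. In [DFGV] these two facts are derived from convexity of $g(t,\cdot)$, which we neither use nor prove. Second, the verification applies Itô's formula to the dual function, whose gradient is bounded, so the blow-up of $H_z$ at the safety level needs no separate treatment.

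A borrowing constraint, as in problem (P3) of [DFGV], changes the Hamiltonian and destroys the semilinear form of the dual equation. The present proof does not cover that case.

## References

[Bai & Miao, 2026] Bai L., and Miao L., *Classical solutions for a finite-horizon exit-time problem with degenerate diffusion control*, arXiv:2609.15581, 2026.

[Bender & Zhang, 2008] Bender C., and Zhang J., *Time discretization and Markovian iteration for coupled FBSDEs*, Annals of Applied Probability, **18**, 143–177, 2008.

[Bian, Miao & Zheng, 2011] Bian B., Miao S., and Zheng H., *Smooth value functions for a class of nonsmooth utility maximization problems*, SIAM Journal on Financial Mathematics, **2**, 727–747, 2011.

[Bouchard & Pham, 2004] Bouchard B., and Pham H., *Wealth-path dependent utility maximization in incomplete markets*, Finance and Stochastics, **8**, 579–603, 2004.

[Carmona, Delarue, Espinosa & Touzi, 2013] Carmona R., Delarue F., Espinosa G.-E., and Touzi N., *Singular forward-backward stochastic differential equations and emissions derivatives*, Annals of Applied Probability, **23**, 1086–1128, 2013.

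[Cruzeiro & Shamarova, 2010] Cruzeiro A.B., and Shamarova E., *On a forward-backward stochastic system associated to the Burgers equation*, arXiv:1001.3367, 2010.

[Di Giacinto, Federico, Gozzi & Vigna, 2010] (cited as [DFGV]) Di Giacinto M., Federico S., Gozzi F., and Vigna E., *Constrained portfolio choices in the decumulation phase of a pension plan*, Carlo Alberto Notebooks, No. 155, 2010.

[Di Giacinto, Federico, Gozzi & Vigna, 2014] Di Giacinto M., Federico S., Gozzi F., and Vigna E., *Income drawdown option with minimum guarantee*, European Journal of Operational Research, **234**, 610–624, 2014.

[Federico, Gassiat & Gozzi, 2015] Federico S., Gassiat P., and Gozzi F., *Utility maximization with current utility on the wealth: regularity of solutions to the HJB equation*, Finance and Stochastics, **19**, 415–448, 2015.

[Friedman, 1964] Friedman A., *Partial Differential Equations of Parabolic Type*, Prentice-Hall, Englewood Cliffs, 1964.

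[Gerrard, Haberman & Vigna, 2004] Gerrard R., Haberman S., and Vigna E., *Optimal investment choices post-retirement in a defined contribution pension scheme*, Insurance: Mathematics and Economics, **35**, 321–342, 2004.

[Huang, Ignat, Pirvu & Vafadar, 2026] Huang Y.-J., Ignat L., Pirvu T.A., and Vafadar R., *Optimal investment with switching preferences*, arXiv:2607.22536, 2026.

[Ma, Protter & Yong, 1994] Ma J., Protter P., and Yong J., *Solving forward-backward stochastic differential equations explicitly: a four step scheme*, Probability Theory and Related Fields, **98**, 339–359, 1994.

[Ren, Wang, Wong & Yam, 2026] Ren Z., Wang S., Wong T.K., and Yam S.C.P., *Retirement planning with minimum guarantees for both beneficiaries and fund managers*, arXiv:2610.06504, 2026.

[Rosenbloom & Widder, 1958] Rosenbloom P.C., and Widder D.V., *A temperature function which vanishes initially*, American Mathematical Monthly, **65**, 607–609, 1958.
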